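# Sieve Estimation of Irregular Functionals with $p$ Lags: Dependence Can Multiply the Variance by up to $p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sieve estimators of irregular functionals are commonly expected to have the same asymptotic variance under weak dependence as under independence. This paper shows that this can fail when the unknown function depends on $p\ge2$ consecutive lags, and determines by how much. We assume nondegenerate joint densities and score autocovariances that are compact and summable at non-overlapping lags. The limiting ratio of the two sieve variances is then at most $p$, and additive least squares fitted to Gaussian autoregressions gives every value in $(0,p)$. We find the exact set of limiting ratios for additive models under a square integrability condition, and for unrestricted models under compact support and continuity. In an unrestricted mean or quantile autoregression, the i.i.d. formula holds for all irregular functionals if and only if the generalized residual has mean zero given $2p-1$ lags. In a distributed lag example, no estimator avoids a factor close to $p$.

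*JEL Classification:* C12, C14, C22

*Keywords:* Sieve M Estimation; Irregular Functional; Additive Autoregression; Dynamic Misspecification; Long Run Variance; Minimax Lower Bound

## 1 Introduction

A nonparametric time series model can include only a few lags, so its residuals are often autocorrelated. For regular functionals, this leads to a long run variance (Chen and Shen, 1998). For kernel estimators of a regression function at a point, it has no first order effect (Robinson, 1983), a phenomenon known as whitening by windowing (Hart, 1996).

Chen, Liao and Sun (2014, henceforth CLS) extend whitening to irregular functionals of sieve M estimators. They conclude that weak dependence leaves the asymptotic variance unchanged, even if the score is not a martingale difference. Their leading example (CLS, Example 2.1) is an additive autoregression with two lags and possibly misspecified dynamics.

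However, their sufficient conditions include a bounded copula density for every pair of observations (CLS, Assumption 4.3(i)). Successive lag vectors share coordinates and have no such density. Their theorem therefore does not cover that example, and one may ask whether its conclusion extends to it.

We show that it does not. Fit $Y_t=h_1(Y_{t-1})+h_2(Y_{t-2})+u_t$ to the Gaussian process
$$Y_t=\theta^2Y_{t-1}-\theta Y_{t-2}+\theta Y_{t-3}+e_t,\qquad 0<\theta<1 .$$
The conditional mean given two lags is correctly specified. Yet the sieve variance for $h_1(w)+h_2(w)$ is asymptotically $1+\theta^2$ times its i.i.d. value. The same holds for $h_1'(w)+h_2'(w)$, the nonparametric version of the sum of autoregressive coefficients. With $p$ lags, the factor can be arbitrarily close to $p$.

We then determine how much dependence an irregular functional can retain. Under Assumption 2.1 below, only the first $p-1$ score autocorrelations survive, and the factor is at most $p$. Under additional regularity conditions, the factors that occur for a given process form an explicit interval. For the unrestricted model, this interval is the closure of the set of variance ratios of sums of $p$ consecutive regular scores. For unrestricted mean and quantile autoregressions, Assumption 2.1 alone yields a characterization: all irregular functionals whiten exactly when $p-1$ further lags do not help to predict the generalized residual. Finally, a local minimax bound in a distributed lag model shows that the factor $p$ cannot in general be reduced by changing the estimator.

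Among later results, Chen and Christensen (2015) treat irregular functionals under weak conditions but with martingale difference errors. Li and Liao (2020) and Luo and Zhou (2026) allow dependent scores, and state their Gaussian approximations in terms of the full covariance matrix of the summed scores. Our question is which part of that matrix matters for an irregular functional. The closest calculations we know are those of Linton and Mammen (2005, 2008), who study kernel estimation of one function entering at many lags and group the errors by the date of the regressor. We use the same grouping in Section 4. We are not aware of earlier versions of the exact ranges, the characterization or the lower bound.

Section 2 gives the setting. Section 3 presents the general results, and Section 4 treats additive models and the counterexamples. Section 5 derives the consequences for $t$ statistics. Section 6 gives the lower bound and Section 7 concludes. Appendix A contains two lemmas, and Appendix B contains the remaining proofs.

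**Notation.** We write $|\cdot|$ for the Euclidean norm, $\rightharpoonup$ for weak convergence in a Hilbert space, and $C$ for a generic constant. For a probability measure $\mu$, $\|\cdot\|_2$ is the norm of $L^2(\mu^n)$, and $L_0^2(\mu)$ is the space of mean zero functions in $L^2(\mu)$. A bounded bilinear form is called compact if its operator is compact. Numbers of statements in CLS refer to the June 2013 version.

## 2 Sieve M Estimation with Lagged Regressors

Let $\{(Y_t,W_t)\}$ be strictly stationary, where $W_t$ has law $\mu$ on $\mathcal W\subseteq\mathbb R^{d_w}$. We observe $Z_t=(Y_t,X_t)$ for $t=1,\dots,T$, with
$$X_t=(W_{t-1},\dots,W_{t-p}).$$
The model is an *autoregression* if $W_t=Y_t$.

The criterion has the form $\ell(Y_t,h(X_t))$, with population maximizer $h_0$. The score and the inner product of CLS are then
$$\Delta(Z_t,h_0)[v]=u_tv(X_t),\qquad \langle v,\tilde v\rangle=E[r(X_t)v(X_t)\tilde v(X_t)].$$
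Here the generalized residual $u_t$ is a function of $Z_t$, and $r$ is the curvature of the conditional criterion. For least squares (LS), $u_t=Y_t-h_0(X_t)$ and $r\equiv1$. For the $\tau$-quantile, $u_t=\tau-1\{Y_t\le h_0(X_t)\}$ and $r$ is the conditional density at the quantile.

The tangent space $\mathcal V$ is a closed infinite dimensional subspace of $L^2(P_X)$, with norm $\|v\|=\langle v,v\rangle^{1/2}$. The two main cases are the unrestricted and additive spaces
$$\mathcal V^U=L^2(P_X),\qquad \mathcal V^A=\Big\{c+\sum_{j=1}^pv_j(w_j):c\in\mathbb R,\ v_j\in L_0^2(\mu)\Big\}.$$
A *sieve* is an increasing sequence of finite dimensional subspaces $\mathcal V_k$ whose union is dense in $\mathcal V$.

A functional affects the sieve variance only through its derivative at $h_0$, which is a linear map $F:\bigcup_k\mathcal V_k\to\mathbb R$. Let $v^{[k]}$ be its Riesz representer on $\mathcal V_k$. As in CLS, $F$ is *irregular* if $\|v^{[k]}\|\to\infty$. Given $k_T\to\infty$, put $v_T^*=v^{[k_T]}$ and
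$$\gamma_t(v,\tilde v)=E[u_0v(X_0)\,u_t\tilde v(X_t)],\qquad \rho_T^*(t)=\frac{\gamma_t(v_T^*,v_T^*)}{\gamma_0(v_T^*,v_T^*)} .$$

**Assumption 2.1** *(i) $E[u_t|X_t]=0$, and $r(X_t)$ and $E[u_t^2|X_t]$ are bounded and bounded away from zero. (ii) $\mu$ has no atoms, and for each $n$, $(W_1,\dots,W_n)$ has a positive density $f_n$ with respect to $\mu^n$. (iii) For $t\ge p$, the form $\gamma_t$ is compact on $L^2(P_X)$, and $\sum_{t\ge p}\|\gamma_t\|<\infty$.*

Part (iii) concerns only the lags at which $X_0$ and $X_t$ do not overlap. Let $c_t$ be their joint density with respect to $P_X\otimes P_X$. Compactness holds if the kernel $c_tE[u_0u_t|X_0,X_t]$ is square integrable. Summability holds if the maximal correlations between $Z_0$ and $Z_t$ are summable.

We study the ratio of the sieve variance to its value for i.i.d. data with the same law of $Z_t$:
$$\kappa_T\equiv\frac{Var\big(T^{-1/2}\sum_{t=1}^Tu_tv_T^*(X_t)\big)}{Var\big(u_0v_T^*(X_0)\big)}=1+2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)\rho_T^*(t).$$
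Let $\mathcal R(\mathcal V)$ be the set of limits of $\kappa_T$ over all irregular $F$ and all $k_T\to\infty$. The conclusion of CLS, Theorem 4.1, is that $\kappa_T\to1$.

## 3 Asymptotic Variances for Irregular Functionals

### 3.1 The Autocorrelations That Survive

For $v\ne0$, define
$$\kappa(v)=1+2\sum_{t=1}^{p-1}\gamma_t(v,v)/\gamma_0(v,v).$$

**Theorem 3.1** *Let Assumption 2.1 hold. For every sieve, every irregular $F$ and every $k_T\to\infty$,*
$$\sum_{t\ge p}|\rho_T^*(t)|=o(1)\qquad\text{and}\qquad\kappa_T=\kappa(v_T^*)+o(1).$$
*The set $\mathcal R(\mathcal V)$ is a closed subset of $[0,p]$. It contains every limit point of $\kappa_T$ and does not depend on the sieve.*

For $p=1$ this gives the conclusion of CLS for every irregular functional, with no condition on the $L^1$ or $L^{2+\eta}$ norms of the score.

### 3.2 Exact Range in the Unrestricted Model

For $a=(a_1,\dots,a_p)\in L^2(P_X)^p$ with $a\neq0$, let
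$$Q(a)=\frac{Var\big(\sum_{j=1}^pu_ja_j(X_j)\big)}{\sum_{j=1}^pVar\big(u_ja_j(X_j)\big)},\qquad\lambda_-=\inf_aQ(a),\qquad\lambda_+=\sup_aQ(a).$$
Each summand is the score of a regular functional. Thus $\lambda_\pm$ involve neither a sieve nor a limit.

**Assumption 3.1** *$\mathcal W$ is compact. For $0\le t\le p-1$, the function*
$$m_t=f_{p+t}\cdot E[u_0u_t\,|\,W_{-p},\dots,W_{t-1}]$$
*has a continuous version on $\mathcal W^{p+t}$, and $m_0>0$ everywhere.*

**Theorem 3.2** *Under Assumption 2.1, $[\lambda_-,\lambda_+]\subseteq\mathcal R(\mathcal V^U)$. If Assumption 3.1 also holds, then*
$$\mathcal R(\mathcal V^U)=[\lambda_-,\lambda_+].$$

For example, take any regular score, with autocorrelations $\rho(t)$. Choosing $a_1=\dots=a_p$ shows that some irregular functional has limiting ratio $1+2\sum_{t=1}^{p-1}(1-t/p)\rho(t)$. This is the Bartlett approximation, with bandwidth $p$, to the long run variance ratio of the regular score.

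**Corollary 3.3** *Under Assumption 2.1, $\mathcal R(\mathcal V^U)=\{1\}$ if and only if $E[u_0u_t|X_0,X_t]=0$ for $1\le t\le p-1$. In an autoregression with $u_t\ne0$ almost surely, this is equivalent to*
$$E[u_t\,|\,Y_{t-1},\dots,Y_{t-2p+1}]=0. \tag{3.1}$$

The requirement $u_t\neq0$ always holds for quantiles, and it follows from Assumption 2.1(ii) for LS. In these models, whitening of all irregular functionals is therefore equivalent to a finite form of the martingale difference property.

## 4 Additive Models

### 4.1 Exact Form of the Variance Ratio

Let $c_{ss'}$ be the density of $(W_s,W_{s'})$ with respect to $\mu^2$.

**Assumption 4.1** *For $s\ne s'$ and all $t,t'$, both $c_{ss'}$ and $c_{ss'}E[u_tu_{t'}|W_s,W_{s'}]$ belong to $L^2(\mu^2)$.*

The variable $W_0$ is a regressor at dates $1,\dots,p$. Let $U=(u_1,\dots,u_p)'$ and define
$$\Gamma(w)=E[UU'|W_0=w],\qquad D(w)=\operatorname{diag}\Gamma(w),\qquad\Lambda(w)=D(w)^{-1/2}\Gamma(w)D(w)^{-1/2}.$$

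A *common sieve* takes each component $v_j$ in the same space $\mathcal S_k\subset L_0^2(\mu)$ and leaves the constant free. Of particular interest are the functionals
$$F\Big(c+\sum_jv_j\Big)=b_0c+\sum_{j=1}^pb_jL(v_j),\qquad b=(b_1,\dots,b_p)'\ne0, \tag{4.1}$$
where $L$ is linear and its $L^2(\mu)$ representer $l_k\in\mathcal S_k$ satisfies $\|l_k\|_2\to\infty$. Taking $L$ to be evaluation or differentiation at $w$, with $b=(1,\dots,1)'$, gives $h(w,\dots,w)$ or $\sum_jh_j'(w)$.

**Theorem 4.1** *Let Assumptions 2.1 and 4.1 hold.*

*(i) The space $\mathcal V^A$ is closed, and*
$$\mathcal R(\mathcal V^A)=\Big[\operatorname*{ess\,inf}_w\lambda_{\min}(\Lambda(w)),\ \operatorname*{ess\,sup}_w\lambda_{\max}(\Lambda(w))\Big].$$

*(ii) For LS with a common sieve, the functional (4.1) is irregular, and*
$$\kappa_T=\frac{\int b'\Gamma(w)b\;l_{k_T}^2(w)\,d\mu(w)}{\int b'D(w)b\;l_{k_T}^2(w)\,d\mu(w)}+o(1).$$

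If only one $b_j$ is nonzero, the ratio tends to one. The effect is thus invisible when the components are examined one at a time. It lies in the covariances between their estimators.

### 4.2 Examples

For $p\ge2$ and $\theta\in(0,1)$, consider
$$Y_t=\theta^2Y_{t-1}-\theta Y_{t-p}+\theta Y_{t-p-1}+e_t,\qquad e_t\sim iid\ N\big(0,(1-\theta^2)^2\big). \tag{4.2}$$

**Theorem 4.2** *Equation (4.2) has a causal stationary solution, which is geometrically $\rho$-mixing. For the LS autoregression on $p$ lags, $h_0(X_t)=-\theta Y_{t-p}$ is additive and Assumptions 2.1 and 4.1 hold. For every common sieve and every functional (4.1),*
$$\kappa_T\to\frac{\sum_{i,j=1}^pb_ib_j\theta^{2|i-j|}}{\sum_{j=1}^pb_j^2}.$$
*Every number in $(0,p)$ occurs as such a limit. In particular, $b=(1,\dots,1)'$ gives*
$$\kappa_p(\theta)=1+2\sum_{t=1}^{p-1}\Big(1-\frac tp\Big)\theta^{2t},$$
*which tends to $p$ as $\theta\uparrow1$.*

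Hence neither end of the interval $[0,p]$ in Theorem 3.1 can be improved. The case $p=2$ is Example 2.1 of CLS without its exogenous regressors.

**Remark 4.3** The failure does not depend on unbounded support. Let $\mu$ be uniform on $[-1,1]$, and consider the $\mu^4$-density
$$f_4(y_0,y_1,y_2,y_3)=1+\tfrac14(y_0y_2+y_1y_3-y_0y_3).$$
Its first three and last three coordinates have the same law, so it defines a stationary Markov chain of order three. The transition density is continuous and positive. The chain is therefore uniformly ergodic, and Assumptions 2.1, 3.1 and 4.1 hold for LS with $p=2$. Integration gives
$$E[Y_t|Y_{t-1},Y_{t-2}]=Y_{t-2}/12,\qquad\Gamma_{12}\equiv1/432,\qquad\Gamma_{11},\Gamma_{22}\le1/3 .$$
By Theorem 4.1(ii), $\liminf\kappa_T\ge1+1/144$ for $b=(1,1)'$. Here the components of $h_0$ belong to every Hölder space.

## 5 Consequences for Inference

We now verify that, for LS, these ratios govern the actual $t$ statistics. Let $B(x)$ be the vector of an orthonormal basis of $\mathcal V_{k_T}$, with dimension $K_T$, and put $B_t=B(X_t)$ and $\zeta_T=E|B_t|^4$. Let $F$ be linear on a space containing $h_0$ and the sieve.

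Write $\widehat h$ for the sieve LS estimator, and define
$$\widehat G=\frac1T\sum_{t=1}^TB_tB_t',\qquad\widehat\Delta_t=\big(Y_t-\widehat h(X_t)\big)F(B)'\widehat G^{-1}B_t,$$
$$\widehat V(m)=\frac1T\sum_{s,t\le T:\,|s-t|\le m}\widehat\Delta_s\widehat\Delta_t,\qquad t_T(m)=\frac{\sqrt T\,[F(\widehat h)-F(h_0)]}{|\widehat V(m)|^{1/2}} .$$
Thus $\widehat V(0)$ is the usual estimator for i.i.d. data, and $\widehat V(p-1)$ is of the type used by Hansen and Hodrick (1980).

**Assumption 5.1** *(i) $\{Z_t\}$ is geometrically $\rho$-mixing and $E[u_t^4|X_t]\le C$. (ii) $K_T\zeta_T=O(T^{1-\delta})$ for some $\delta\in(0,1)$. (iii) Some $h_T\in\mathcal V_{k_T}$ satisfies $\|h_T-h_0\|=o(T^{-1/2})$ and $F(h_T-h_0)=o(T^{-1/2}\|v_T^*\|)$.*

**Theorem 5.1** *Let Assumptions 2.1 and 5.1 hold, let $F$ be irregular, and suppose that $\kappa_T\to\kappa>0$. Then*
$$t_T(0)\to_dN(0,\kappa)\qquad\text{and}\qquad t_T(p-1)\to_dN(0,1).$$
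*These conditions hold in model (4.2), with $\kappa=\kappa_p(\theta)$, for $F(h)=h(w,\dots,w)$ and for $F(h)=\sum_jh_j'(w)$, when the sieve consists of additive polynomials of degree $k_T\to\infty$ with $k_T\le(\log T)/3$.*

Valid inference on an irregular functional thus needs no bandwidth, but it does need $p-1$ autocovariances. A nominal 95% interval that omits them has limiting coverage $2\Phi(1.96/\sqrt\kappa)-1$, where $\Phi$ is the standard normal distribution function. Table 5.1 evaluates this formula.

Table 5.1: Limiting Coverage of the 95% Interval Based on $t_T(0)$ in Model (4.2)

| | $p=2$ | $p=4$ | $p=12$ |
|---|---|---|---|
| $\theta=0.9$ | 0.85 | 0.73 | 0.57 |
| $\theta\uparrow1$ | 0.83 | 0.67 | 0.43 |

By Theorem 3.1, the second row is also the infimum over all cases covered by Theorem 5.1.

## 6 A Lower Bound for All Estimators

Another estimator might exploit the correlation of the errors and recover the i.i.d. variance. The next theorem rules this out in general, even when the law of the errors is known.

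Consider the additive distributed lag model $Y_t=h(X_t)+u_t$, with $W_t$ i.i.d. uniform on $[0,1]$. Fix $w_0\in(0,1)$ and let $F(h)=h(w_0,\dots,w_0)$. Call a common sieve *localizing* if $\|l_k\|_2\to\infty$ and the measures $l_k^2\,d\mu/\|l_k\|_2^2$ converge weakly to the point mass at $w_0$. Dyadic histograms and trigonometric polynomials are localizing.

**Theorem 6.1** *Let $p\ge2$ and $\varepsilon>0$. There are a constant $M$ and an error process with the following properties.*

*(i) $\{(W_t,u_t)\}$ is stationary and finitely dependent, Assumptions 2.1 and 4.1 hold, and each $u_t$ is $N(0,1)$ given the whole sequence $\{W_s\}$.*

*(ii) For every localizing sieve and every $k_T\to\infty$,*
$$\liminf_{T\to\infty}\ \inf_{\widehat F}\ \sup_{h\in\mathcal V_{k_T},\ \|h\|\le M/\sqrt T}\ \frac{T\,E_h[\widehat F-F(h)]^2}{Var\big(u_0v_T^*(X_0)\big)}\ \ge\ p-\varepsilon,$$
*where the infimum is over all estimators.*

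The denominator is the sieve variance for i.i.d. observations with the same marginal law. The bound matches the upper limit $p$ in Theorem 3.1.

## 7 Conclusion

Under Assumption 2.1, irregularity removes the score autocorrelations at lags where the regressor vectors do not overlap. The remaining $p-1$ autocorrelations can persist, and they can multiply the variance by any factor in $(0,p)$. CLS recommend autocorrelation robust inference for irregular functionals on finite sample grounds. With several lags, such inference can be necessary for first order validity.

Two questions are left open. One is whether the equality in Theorem 3.2 holds without Assumption 3.1. The other is the efficiency bound in the autoregression (4.2), since Theorem 6.1 uses exogenous regressors.

## Appendix

## A Two Lemmas

Call $\{v_n\}\subset\mathcal V$ a *null sequence* if $\|v_n\|=1$ and $v_n\rightharpoonup0$. The first lemma is a standard gliding hump argument.

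**Lemma A.1** *(i) If $F$ is irregular, then $v^{[k]}/\|v^{[k]}\|$ is a null sequence. (ii) For every null sequence $\{v_n\}$, there are an irregular $F$ and increasing sequences $k_j,n_j$ such that $v^{[k_j]}/\|v^{[k_j]}\|-v_{n_j}\to0$ in norm.*

**Proof.** (i) If $v\in\mathcal V_m$, then $\langle v^{[k]},v\rangle=F(v)$ for all $k\ge m$. Divide by $\|v^{[k]}\|$ and use the density of $\bigcup_m\mathcal V_m$.

(ii) Let $\Pi_k$ be the orthogonal projection on $\mathcal V_k$, and set $k_0=n_0=1$. Choose successively $n_j>n_{j-1}$ and $k_j>k_{j-1}$ such that
$$\|\Pi_{k_{j-1}}v_{n_j}\|\le1/j,\qquad\|v_{n_j}-\Pi_{k_j}v_{n_j}\|\le1/j .$$
Put $\xi_j=(\Pi_{k_j}-\Pi_{k_{j-1}})v_{n_j}$ and $F=\sum_ii!\,\langle\xi_i,\cdot\rangle$. On $\mathcal V_{k_j}$, the terms with $i>j$ vanish. Hence $F$ is well defined, and
$$v^{[k_j]}/j!=\sum_{i\le j}(i!/j!)\,\xi_i=v_{n_j}+O(1/j).\qquad\blacksquare$$

Fix an orthonormal basis of $L^2(\mu)$ whose first element is the constant $1$. Let $P_N$ project on its first $N$ elements, and let $P_N^{(s)}$ act on coordinate $s$ of a function in $L^2(\mu^m)$. We say that a bounded sequence $\{\varphi_n\}$ in $L^2(\mu^m)$

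- is *tight* in coordinate $s$ if $\lim_N\limsup_n\|(I-P_N^{(s)})\varphi_n\|_2=0$;
- *escapes* in coordinate $s$ if $\|P_N^{(s)}\varphi_n\|_2\to0$ for each $N$.

A sequence is tight in any coordinate on which it does not depend.

**Lemma A.2** *Let $\mathcal W$ be compact and let $\psi$ be continuous on $\mathcal W^m$. If $\varphi_n$ is tight and $\tilde\varphi_n$ escapes in the same coordinate, then $\int\psi\varphi_n\tilde\varphi_n\,d\mu^m\to0$.*

**Proof.** Call the coordinate $s$. By the Stone–Weierstrass theorem, it suffices to take $\psi=\psi_1\psi_2$, where $\psi_1$ depends only on $w_s$ and $\psi_2$ does not depend on $w_s$. For any $N$ and $N'$, the absolute value of the integral is at most
$$C\Big(\|(I-P_N^{(s)})\varphi_n\|_2+\|(I-P_{N'})\psi_1P_N\|_{op}+\|P_{N'}^{(s)}\tilde\varphi_n\|_2\Big).$$
Since $\psi_1P_N$ has finite rank, the middle term tends to zero as $N'\to\infty$. Let $n\to\infty$, then $N'\to\infty$, and then $N\to\infty$. ∎

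## B Proofs of the Main Results

By Assumption 2.1(i), $\|v\|^2$, $\gamma_0(v,v)$ and $Ev(X_0)^2$ agree up to constant factors. We use this throughout.

**Proof of Theorem 3.1.** By Lemma A.1(i) and compactness, $\rho_T^*(t)\to0$ for each $t\ge p$. Also $|\rho_T^*(t)|\le C\|\gamma_t\|$. Dominated convergence gives the first claim, and the second follows from it.

For the bound, split $\sum_{t\le T}u_tv_T^*(X_t)$ into $p$ sums according to $t$ modulo $p$. Each has variance at most
$$\lceil T/p\rceil\,\gamma_0(v_T^*,v_T^*)\Big(1+2\sum_{t\ge p}|\rho_T^*(t)|\Big).$$
Minkowski's inequality gives $0\le\kappa_T\le p+o(1)$.

The map $\kappa(\cdot)$ is scale invariant and uniformly continuous on the unit sphere. Apply Lemma A.1, letting $k_T$ run through the $k_j$ in part (ii), as slowly as desired. This gives
$$\mathcal R(\mathcal V)=\{\lim_n\kappa(v_n):\{v_n\}\text{ is a null sequence for which the limit exists}\}. \tag{B.1}$$
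The right side does not involve the sieve, and it contains all limit points of $\kappa_T$. It is closed by a diagonal argument, because the weak topology on the unit ball is metrizable. ∎

Formula (B.1) identifies $\mathcal R(\mathcal V)$ as an essential numerical range in the sense of Fillmore, Stampfli and Williams (1972).

**Proof of Theorem 3.2.** *Part 1: $[\lambda_-,\lambda_+]\subseteq\mathcal R(\mathcal V^U)$.* As $\mu$ has no atoms, there are functions $\epsilon_n:\mathcal W\to\{-1,1\}$ that are independent symmetric signs under $\mu$. The sequences $\epsilon_n$ and $\epsilon_n\otimes\epsilon_n$ are orthonormal and uniformly bounded. By Bessel's inequality and approximation, their integrals against any fixed $L^1$ function tend to zero. Assumption 2.1(ii) therefore gives, for every integrable random variable $\xi$ and all $s\ne s'$,
$$E[\xi\,\epsilon_n(W_s)]\to0,\qquad E[\xi\,\epsilon_n(W_s)\epsilon_n(W_{s'})]\to0. \tag{B.2}$$

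Given $a\neq0$, define
$$v_n(X_t)=\sum_{j=1}^pa_j(X_t)\,\epsilon_n(W_{t-j}).$$
By (B.2), $v_n\rightharpoonup0$. In the expansion of $\gamma_t(v_n,v_n)$, the $(i,j)$ term contains $\epsilon_n(W_{-i})\epsilon_n(W_{t-j})$. This product equals one if $j-i=t$. Otherwise the term tends to zero by (B.2). Hence
$$\gamma_t(v_n,v_n)\to\sum_{j-i=t}\gamma_t(a_i,a_j),\qquad0\le t\le p-1 .$$
In particular, $\|v_n\|$ is eventually bounded away from zero. By stationarity, $\kappa(v_n)\to Q(a)$, so $Q(a)\in\mathcal R(\mathcal V^U)$ by (B.1).

The function $Q$ is continuous on a connected set, so its range is an interval. Since $\mathcal R(\mathcal V^U)$ is closed, the inclusion follows.

*Part 2: $\mathcal R(\mathcal V^U)\subseteq[\lambda_-,\lambda_+]$.* Let $\{v_n\}$ be a null sequence for which $\kappa(v_n)$ converges. The map $v\mapsto v\sqrt{m_0}$ is an isometry from $(\mathcal V^U,\gamma_0)$ onto $L^2(\mu^p)$. Put $\varphi_n=v_n\sqrt{m_0}$, and number its coordinates by lag. We split $\varphi_n$ according to the most recent coordinate in which it escapes. The choice of cutoffs follows the concentration-compactness idea of Lions (1984).

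Passing to a subsequence, assume that $\beta_i(N)=\lim_n\|P_N^{(i)}\varphi_n\|_2^2$ exists for all $i$ and $N$. Let $\beta_i=\lim_N\beta_i(N)$. Choose $N_n\to\infty$ so slowly that the projections $R_n^{(i)}=P_{N_n}^{(i)}$ satisfy $\|R_n^{(i)}\varphi_n\|_2^2\to\beta_i$ for every $i$. Then
$$\lim_N\lim_n\|(R_n^{(i)}-P_N^{(i)})\varphi_n\|_2^2=\lim_N\,[\beta_i-\beta_i(N)]=0. \tag{B.3}$$
Define
$$\varphi_n^j=R_n^{(1)}\cdots R_n^{(j-1)}(I-R_n^{(j)})\varphi_n\quad(1\le j\le p),\qquad\varphi_n^0=R_n^{(1)}\cdots R_n^{(p)}\varphi_n .$$
These $p+1$ functions are orthogonal and sum to $\varphi_n$. For $j\ge1$, $\varphi_n^j$ escapes in coordinate $j$, and by (B.3) it is tight in each coordinate $i<j$.

By (B.3) again, $\varphi_n^0$ is tight in every coordinate. For $N_n\ge N$,
$$\|\varphi_n^0\|_2\le\|P_N^{(1)}\cdots P_N^{(p)}\varphi_n\|_2+\sum_{i=1}^p\|(I-P_N^{(i)})\varphi_n^0\|_2 .$$
The first term tends to zero, because $\varphi_n\rightharpoonup0$ and the projection has finite rank. Thus $\|\varphi_n^0\|_2\to0$. With $a_{n,j}=\varphi_n^j/\sqrt{m_0}$, we obtain
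$$\Big\|v_n-\sum_ja_{n,j}\Big\|\to0,\qquad\gamma_0(v_n,v_n)=\sum_j\gamma_0(a_{n,j},a_{n,j})+o(1). \tag{B.4}$$

Fix $1\le t\le p-1$. Label the coordinates of $\mathcal W^{p+t}$ by the dates $-p,\dots,t-1$, and write $x_s=(w_{s-1},\dots,w_{s-p})$. Then
$$\gamma_t(a_{n,i},a_{n,j})=\int\frac{m_t}{\sqrt{m_0(x_0)m_0(x_t)}}\ \varphi_n^i(x_0)\,\varphi_n^j(x_t)\,d\mu^{p+t}.$$
The fraction is continuous by Assumption 3.1. The factor $\varphi_n^i(x_0)$ escapes at date $-i$ and is tight at all later dates. The factor $\varphi_n^j(x_t)$ escapes at date $t-j$ and is tight at all later dates.

If $-i\neq t-j$, then at the later of these two dates one factor escapes and the other is tight. By Lemma A.2, the integral tends to zero. Consequently
$$\gamma_t(v_n,v_n)=\sum_{j-i=t}\gamma_t(a_{n,i},a_{n,j})+o(1).$$
Together with (B.4), this gives $\kappa(v_n)=Q(a_{n,1},\dots,a_{n,p})+o(1)$. The limit therefore lies in $[\lambda_-,\lambda_+]$. ∎

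**Proof of Corollary 3.3.** If the conditional expectations vanish, then $\kappa(v)=1$ for all $v$, and Theorem 3.1 applies.

Conversely, suppose that $\mathcal R(\mathcal V^U)=\{1\}$. Then $Q\equiv1$ by the first part of Theorem 3.2. Taking only $a_1$ and $a_{1+t}$ nonzero shows that $\gamma_t=0$ for $1\le t\le p-1$. Thus $u_0u_t$ integrates to zero over every measurable rectangle in $(X_0,X_t)$, and hence $E[u_0u_t|X_0,X_t]=0$.

In an autoregression, for these $t$, the pair $(X_0,X_t)$ generates $\sigma(Y_{-p},\dots,Y_{t-1})$, and $u_0$ is measurable with respect to this $\sigma$-field. As $u_0\ne0$, the condition becomes $E[u_t|Y_{t-1},\dots,Y_{-p}]=0$. The case $t=p-1$ is (3.1). It implies the other cases by stationarity and iterated expectations. ∎

**Proof of Theorem 4.1.** Let $\mathcal E=\mathbb R\oplus L_0^2(\mu)^p$, and define $J:\mathcal E\to L^2(P_X)$ by $J(c,v_1,\dots,v_p)=c+\sum_jv_j(w_j)$. Then $J^*J=I+\mathcal K$. The nonzero blocks of $\mathcal K$ have kernels $c_{ss'}$, so $\mathcal K$ is compact.

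Since $P_X$ is equivalent to $\mu^p$, $J$ is injective. By the Fredholm alternative, $I+\mathcal K$ is invertible. Hence $J$ is an isomorphism onto $\mathcal V^A$, and $\mathcal V^A$ is closed.

*Part (i).* Let $v_n=J(c_n,\mathbf v_n)$ be a null sequence, with $\mathbf v_n=(v_{n,1},\dots,v_{n,p})'$. Then $c_n\to0$ and $v_{n,j}\rightharpoonup0$. For $0\le t\le p-1$,
$$\gamma_t(v_n,v_n)=\sum_{i,j}E[u_0u_t\,v_{n,i}(W_{-i})\,v_{n,j}(W_{t-j})]+o(1).$$
If $j-i\ne t$, the summand is a Hilbert–Schmidt form by Assumption 4.1, and so it tends to zero. If $j-i=t$, shifting time by $i$ shows that it equals $\int\Gamma_{ij}v_{n,i}v_{n,j}\,d\mu$. Therefore
$$\kappa(v_n)=\frac{\int\mathbf v_n'\Gamma\mathbf v_n\,d\mu}{\int\mathbf v_n'D\mathbf v_n\,d\mu}+o(1). \tag{B.5}$$

The matrices $\Gamma$, $D$ and $D^{-1}$ are bounded by Assumption 2.1(i). Consider the quotients $\int a'\Gamma a\,d\mu/\int a'Da\,d\mu$ for nonzero $a\in L^2(\mu)^p$. They are the Rayleigh quotients of multiplication by $\Lambda$, so their closure is the stated interval. By (B.1) and (B.5), this interval contains $\mathcal R(\mathcal V^A)$.

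Conversely, take $\mathbf v_n=a\epsilon_n-\int a\epsilon_n\,d\mu$, with $\epsilon_n$ as in (B.2), and normalize. This gives a null sequence along which (B.5) tends to the quotient of $a$. Since $\mathcal R(\mathcal V^A)$ is closed, part (i) follows.

*Part (ii).* Let $z_k=J^{-1}v^{[k]}$, and let $\tilde\Pi_k$ project $\mathcal E$ on $\mathbb R\oplus\mathcal S_k^p$. As $r\equiv1$, the Riesz equation is
$$z_k+\tilde\Pi_k\mathcal Kz_k=(b_0,b_1l_k,\dots,b_pl_k).$$
The norm of the right side diverges, so $\|z_k\|_{\mathcal E}\to\infty$ and $F$ is irregular. Lemma A.1(i) and compactness give $\|\mathcal Kz_k\|_{\mathcal E}=o(\|z_k\|_{\mathcal E})$. Hence $z_k=(0,b\,l_k)+o(\|l_k\|_2)$ in $\mathcal E$. Substitution in (B.5) completes the proof. ∎

**Proof of Theorem 4.2.** The Durbin–Levinson recursion maps any partial autocorrelations in $(-1,1)$ to a causal stationary autoregression (Barndorff-Nielsen and Schou, 1973). Take them to be $0$ at lags below $p$, $-\theta$ at lag $p$, and $\theta$ at lag $p+1$. With unit variance, the result is (4.2).

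The autocorrelations $\varrho_j$ of $Y_t$ satisfy $\varrho_1=\dots=\varrho_{p-1}=0$ and $\varrho_p=-\theta$. The Yule–Walker equations then give
$$\varrho_{p+j}=\theta^{2j-1}(1-\theta^2),\qquad1\le j\le p-1 .$$
It follows that $X_t\sim N(0,I_p)$, and that $u_t=Y_t+\theta Y_{t-p}$ is independent of $X_t$ with variance $1-\theta^2$. For $1\le j\le p-1$,
$$E[u_tu_{t-j}]=\theta E[u_tY_{t-j-p}]=\theta(\varrho_{p+j}+\theta\varrho_j)=\theta^{2j}(1-\theta^2).$$
Each of $u_1,\dots,u_p$ is uncorrelated with $Y_0$, so by joint normality $U$ is independent of $Y_0$. Hence $\Gamma_{ij}(w)=(1-\theta^2)\theta^{2|i-j|}$ for all $w$.

It remains to check the assumptions. Assumption 2.1(i) and (ii) are immediate. The maximal correlation between jointly Gaussian families equals their largest linear correlation (Kolmogorov and Rozanov, 1960). Applied to the Markov state vector of (4.2), this gives geometric $\rho$-mixing, and hence the summability in Assumption 2.1(iii).

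A standard bivariate normal law with correlation $\varrho\in(-1,1)$ has a density with respect to the product of its marginals. A Gaussian integral shows that this density is in $L^q$ whenever $(q-1)|\varrho|<1$. For $t\ge p$, the vector $(X_0,X_t)$ is nondegenerate. Passing to canonical coordinates therefore gives $c_t\in L^q(P_X\otimes P_X)$ for some $q>2$. The function $E[u_0u_t|X_0,X_t]$ is a polynomial, so its product with $c_t$ is square integrable by Hölder's inequality. This proves compactness, and the same argument proves Assumption 4.1.

Theorem 4.1(ii) now gives the limit. As $\theta$ ranges over $(0,1)$, the choice $b=(1,\dots,1)'$ yields $(1,p)$, and $b=(1,-1,0,\dots,0)'$ yields $(0,1)$. A single nonzero $b_j$ yields $1$. ∎

**Proof of Theorem 5.1.** The linearization is the usual one for series estimators (Newey, 1997). Put $\lambda=F(B)/|F(B)|$, so that $\lambda'B=v_T^*/\|v_T^*\|$. Let $g_t=u_t\lambda'B_t$ and $d_t=(h_0-h_T)(X_t)$. Let $\beta$ and $\widehat\beta$ be the coefficient vectors of $h_T$ and $\widehat h$.

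*Step 1: linearization.* Summability of the $\rho$-mixing coefficients gives
$$E\|\widehat G-I\|_F^2\le C\zeta_T/T,\qquad E\Big|T^{-1}\sum_tB_tu_t\Big|^2\le CK_T/T,$$
where $\|\cdot\|_F$ is the Frobenius norm. Assumption 5.1(iii) gives $\sum_td_t^2=o_p(1)$, and hence
$$\Big|\widehat G^{-1}T^{-1}\sum_tB_td_t\Big|^2\le\|\widehat G^{-1}\|_{op}\,T^{-1}\sum_td_t^2=o_p(1/T).$$
Since $\widehat\beta-\beta=\widehat G^{-1}T^{-1}\sum_tB_t(u_t+d_t)$, we obtain $|\widehat\beta-\beta|^2=O_p(K_T/T)$ and
$$\frac{\sqrt T\,[F(\widehat h)-F(h_0)]}{\|v_T^*\|}=T^{-1/2}\sum_tg_t+O_p\big(\sqrt{K_T\zeta_T/T}\big)+o_p(1).$$

*Step 2: normality.* We have $Eg_t^4\le C\zeta_T=O(T^{1-\delta})$, and $Eg_t^2$ is bounded and bounded away from zero. Divide the sample into blocks of length $n_T=\lfloor T^{\delta/4}\rfloor$, separated by gaps of length $q_T=\lceil(\log T)^2\rceil$. The gaps and the final incomplete block contain $o(T)$ terms, so their sum has variance $o(T)$.

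By the inequality of Volkonskii and Rozanov (1959), the joint characteristic function of the block sums differs from the product of their characteristic functions by at most $16T\alpha(q_T)$. Here $\alpha$ is the strong mixing coefficient, so this bound tends to zero.

The autocovariances of $g_t$ decay geometrically, uniformly in $T$. Each block sum therefore has variance $n_TEg_0^2\,(\kappa+o(1))$. The fourth order Lyapunov ratio is $O(n_T^3\zeta_T/T)=o(1)$. Thus $(TEg_0^2)^{-1/2}\sum_tg_t\to_dN(0,\kappa)$.

*Step 3: variance estimation.* Let $\widehat\lambda=\widehat G^{-1}\lambda$ and $\widehat g_t=\widehat\Delta_t/\|v_T^*\|$. Then
$$\widehat g_t-g_t=u_t(\widehat\lambda-\lambda)'B_t+\{d_t-B_t'(\widehat\beta-\beta)\}\widehat\lambda'B_t .$$
Hence $T^{-1}\sum_t(\widehat g_t-g_t)^2$ is at most three times
$$|\widehat\lambda-\lambda|^2\,\frac1T\sum_tu_t^2|B_t|^2+\max_td_t^2\;\widehat\lambda'\widehat G\widehat\lambda+|\widehat\beta-\beta|^2|\widehat\lambda|^2\,\frac1T\sum_t|B_t|^4 ,$$
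which is $O_p(K_T\zeta_T/T)+o_p(1)$. For fixed $j$, the variance of $T^{-1}\sum_tg_tg_{t+j}$ is $O(\zeta_T/T)$. By Theorem 3.1,
$$\widehat V(0)/\gamma_0(v_T^*,v_T^*)\to_p1,\qquad\widehat V(p-1)/\gamma_0(v_T^*,v_T^*)\to_p\kappa .$$
Both limit laws follow.

*Step 4: model (4.2).* Since $X_t\sim N(0,I_p)$, the constant and the normalized Hermite polynomials $H_n(w_j)$, for $1\le n\le k_T$ and $j\le p$, form an orthonormal basis of the sieve. We use two standard facts, hypercontractivity and Mehler's formula (see Janson, 1997):
$$EH_n(Y_0)^4\le9^n,\qquad\sum_{n\ge0}s^nH_n(w)^2=(1-s^2)^{-1/2}e^{sw^2/(1+s)}\quad(0<s<1).$$
The first gives $\zeta_T=O(9^{k_T})=O(T^{3/4})$, and hence Assumption 5.1(ii). Assumption 5.1(i) follows from Theorem 4.2 and its proof. Assumption 5.1(iii) holds because $h_0\in\mathcal V_1$.

Letting $s\uparrow1$ in the second fact gives $\sum_nH_n(w)^2=\infty$. As $H_n'=\sqrt nH_{n-1}$, also $\sum_nH_n'(w)^2=\infty$. Both functionals are therefore of the form (4.1) with $b=(1,\dots,1)'$, and Theorem 4.2 applies. ∎

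**Proof of Theorem 6.1.** *Step 1: construction.* Fix $\eta\in(0,1)$ and an open interval $A\subset[0,1]$ containing $w_0$, with $\mu(A)\le\eta$. Call a date $s$ *isolated* if $W_s\in A$ and $W_{s'}\notin A$ for $0<|s'-s|<p$. Its *block* is $\{s+1,\dots,s+p\}$. Isolated dates are at least $p$ apart, so the blocks are disjoint.

Given $\{W_s\}$, let the errors on each block be $N(0,\Sigma_0)$, where $\Sigma_0=(1-\eta)\mathbf 1\mathbf 1'+\eta I_p$. Let each remaining error be $N(0,1)$, with all blocks and remaining errors independent.

This process is stationary and finitely dependent, and each $u_t$ is conditionally $N(0,1)$. Moreover $\gamma_t=0$ for $t\ge p$, and all the functions in Assumption 4.1 are bounded by one. This proves (i).

*Step 2: a submodel.* Write $l=l_{k_T}$, $\omega=l/\|l\|_2$ and $d(x)=\sum_j\omega(w_j)$. Since the regressors are independent,
$$\|d\|^2=p,\qquad F(d)=p\|l\|_2,\qquad Var(u_0v_T^*(X_0))=1+p\|l\|_2^2 . \tag{B.6}$$
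Consider $h=\tau d$ with $|\tau|\le M/\sqrt{pT}$. Reveal to the statistician the whole sequence $\{W_s\}$, and also $Y_t$ on every block that meets $\{1,\dots,T\}$. This can only lower the minimax risk.

Given $\{W_s\}$, the observed responses are $N(\tau\mathbf d,\Sigma)$. Here $\mathbf d$ lists the corresponding values $d(X_t)$, and $\Sigma\ge\eta I$ is block diagonal. The Fisher information for $\tau$ is $\mathcal I(d)=E[\mathbf d'\Sigma^{-1}\mathbf d]$. The same formula defines a seminorm $\sqrt{\mathcal I(v)}$ on $L^2(P_X)$, and
$$\mathcal I(v)\le(T+2p)\|v\|^2/\eta. \tag{B.7}$$

*Step 3: the information.* Let $\bar d(x)=\sum_j\omega(w_j)1\{w_j\in A\}$. Since the sieve is localizing, $\|d-\bar d\|\to0$.

On the block of an isolated date $s$, the only regressor in $A$ is $W_s$. Thus $\bar d(X_t)=\omega(W_s)$ throughout the block. The contribution of the block to the quadratic form is
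$$\omega(W_s)^2\,\mathbf 1'\Sigma_0^{-1}\mathbf 1=\frac{p\,\omega(W_s)^2}{p(1-\eta)+\eta}\le\frac{\omega(W_s)^2}{1-\eta}.$$

If $t$ belongs to no block, then none of the dates $t-1,\dots,t-p$ is isolated. In that case
$$\bar d(X_t)^2\le p\sum_{s=t-p}^{t-1}\omega(W_s)^2\,1\{W_{s'}\in A\text{ for some }0<|s'-s|<p\}.$$
By independence, the right side has expectation at most $2p^3\eta$.

Summing the two kinds of contribution gives $\mathcal I(\bar d)\le(T+2p)\{(1-\eta)^{-1}+2p^3\eta\}$. Applying (B.7) to $d-\bar d$, we conclude that
$$\limsup_T\ \mathcal I(d)/T\le(1-\eta)^{-1}+2p^3\eta. \tag{B.8}$$

*Step 4: the risk.* Apply the van Trees inequality (Gill and Levit, 1995) with the prior density $c^{-1}\cos^2(\pi\tau/2c)$ on $[-c,c]$. It shows that every estimator of $\tau$ has maximal mean squared error at least $(\mathcal I(d)+\pi^2/c^2)^{-1}$ on that interval.

Take $c=M/\sqrt{pT}$. By (B.6) and (B.8), the lower limit in (ii) is at least
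$$\frac p{(1-\eta)^{-1}+2p^3\eta+p\pi^2/M^2}.$$
This exceeds $p-\varepsilon$ when $\eta$ is small and $M$ is large. ∎
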